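# Stratifying Subgraph GNNs by Their Selection Policies: Ego-Networks Beat Node Marking

Claude

*Autonomous unpublished manuscript*

## Abstract

A node-based Subgraph GNN consists of a policy, which selects one subgraph per node, and equivariant layers, which process these subgraphs. Frasca et al. (2022) introduced the layer space ReIGN(2), bounded it by 3-WL, and asked whether node-based policies are stratified by expressive power. Later work found node marking to be the strongest standard policy and lowered the bound to a test called SSWL. We show that neither conclusion extends to ReIGN(2). Ego-networks of any radius $h\ge2$ are strictly stronger than marking, and any two such radii are incomparable. More generally, we determine the exact order of all policies that select edges by their distance from the root. It has continuum many classes and no maximum. The advantage of ego-networks survives a linear number of additional marks and recurs at every higher order. Two previously proposed variants of ego-network models even escape the localised folklore test SLFWL(2).

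## 1 Introduction

Subgraph GNNs extend message passing by running it on a bag of subgraphs of the input. Frasca et al. [3] unified the node-based versions of these models in the layer space ReIGN(2). They proved that it is bounded by 3-WL under node deletion, node marking and ego-network policies. They left open whether this bound is tight, and whether the policies differ in power [3, Appendix E].

Zhang et al. [8] appeared to settle both questions. They showed that node marking is the strongest of these policies for a broad family of layers, and that the resulting models fall into six classes. The top class, SSWL, is strictly weaker than 3-WL, and the additional operations of ReIGN(2) do not exceed it under marking.

However, the reduction to marking does not cover one ReIGN(2) operation. Let $x^k_i$ represent node $i$ in the subgraph rooted at $k$, and let $\sim_k$ denote adjacency in that subgraph. *Local vertical pooling* updates $x^k_i$ with

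$$\sum_{j\sim_k i}x^j_i. \tag{1}$$

Under an ego-network policy, the range of this sum depends on the pair $(k,j)$, the summand on $(j,i)$, and the target on $(k,i)$. The operation therefore relates all three sides of a triangle.

**Main contributions.** We determine exactly what this operation adds. We assign to each distance-based policy a *signature*, which can be read from its definition, and prove that expressive power is ordered by inclusion of signatures (Theorem 8). For ReIGN(2), this answers the stratification question for all policies studied in [3]. It also shows that the 3-WL bound cannot be lowered to SSWL. The smallest of our counterexamples has 39 nodes and no features.

We then measure the gain. It cannot be recovered by running SSWL on all copies of the graph with $q$ additional marks, even for $q=\Omega(n)$ (Theorem 11), and it reappears at every order (Theorem 12). ReIGN(2) itself stays within SLFWL(2), but two variants discussed in [3] do not (Theorem 13). Finally, no substructure count detects the stratification (Proposition 14).

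## 2 Previous and related work

**Upper bounds.** The 3-WL bound is due to Frasca et al. [3] and, concurrently, Qian et al. [7]. Zhang et al. [8] introduced SSWL and SLFWL(2) and proved SSWL $\prec$ SLFWL(2) $\prec$ 3-WL. Their layers [8, Definition 2.1] contain $\sum_{j\sim_i k}x^j_i$, which is transposed message passing, in place of (1). Our results do not contradict their theorems on those layers. Later work characterised the homomorphism counts of these tests and identified higher-order ReIGN with the local higher-order networks of Morris et al. [5, 9].

**Comparing policies.** Papp and Wattenhofer [6] compare marking with deletion. Bevilacqua et al. [1] show that DS-GNN with unmarked ego-networks is not monotone in the radius. These differences all occur at or below the power of marking. Bar-Shalom et al. [10] improve on simple marking for bags indexed by sets of nodes, which are not node-based.

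**Hard instances.** We use the parity gadgets of Cai, Fürer and Immerman [2, 4]. Gadgets of this kind already separate local tests from folklore tests in [8, 9]. We add paths that carry no parity information and fix the distances, so that exactly the intended policies can see the parity.

## 3 ReIGN(2) and distance-based policies

**Notation.** Graphs are finite, simple and, as in [8], connected. They may carry node features. We write $d$ for distance and $\sim$ for adjacency in the input graph, and $\{\!\{\cdot\}\!\}$ for multisets. Proofs are in Appendices A–C.

**Definition 1 (Distance-based policies).** A policy $\pi$ is *distance-based* if there is a symmetric function $m_\pi:\mathbb N^2\to\{0,1\}$ such that the subgraph rooted at $k$ keeps an edge $ij$ exactly when $m_\pi(d(k,i),d(k,j))=1$. Each subgraph keeps every node $i$ and its features, to which the policy may append a function of $d(k,i)$.

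Removed nodes thus remain as isolated nodes, as in [3, Appendix B.2]. All policies in the class $\Pi$ of [3] are distance-based:

- Node marking (NM) has $m\equiv1$.
- Node deletion (ND) has $m(a,b)=1$ iff $a,b\ge1$.
- Ego-networks EGO($h$) and their marked version EGO+($h$) have $m(a,b)=1$ iff $a,b\le h$.

**ReIGN(2) layers.** A layer updates $x^k_i$ by an affine function of the following terms, with separate parameters for $k=i$ [3, Appendix D.1]:

- (T1) $x^k_i,\ x^i_k,\ x^k_k,\ x^i_i$;
- (T2) $\sum_j x^k_j,\ \sum_j x^j_k,\ \sum_j x^j_j$;
- (T3) $\sum_j x^j_i,\ \sum_j x^i_j$;
- (T4) $\sum_j\sum_l x^j_l$.

In each sum, $j$ ranges over all nodes, over $j\sim i$, or over $j\sim_k i$. The index $l$ ranges over all nodes, $l\sim i$, or $l\sim_j i$. When $k=i$, its last two ranges are replaced by $l\sim j$ and $l\sim_j j$. Global sums in [3] omit some root entries, which affects none of our arguments. A model alternates layers with ReLUs, sums all entries and applies an MLP.

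**Comparing policies.** We allow a nonempty set $\mathcal P$ of distance-based policies, in which case a model may use the features and sums of finitely many members. We write $\mathcal P\preceq\mathcal Q$ if every pair of graphs separated by a ReIGN(2) model with $\mathcal P$ is separated by one with $\mathcal Q$. The symbols $\prec$ and $\equiv$ have the corresponding meanings, and we use all three for tests as well.

## 4 An exact test for ReIGN(2)

Fix graphs $G,G'$. A *colouring* assigns a colour $c(k,i)$ to every ordered pair of nodes from the same graph. A quantity is *determined* by $c(k,i)$ if it agrees on all pairs of that colour, in either graph. The colouring *matches* $G$ and $G'$ if some colour occurs in both.

**Definition 2 (Stable colourings).** A colouring is *stable* if $c(k,i)$ determines

- (S0) whether $k=i$, whether $k\sim i$, and the features of $i$;
- (S1) $c(i,k)$;
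- (S2) $\{\!\{c(k,j):j\sim i\}\!\}$.

It is *$\mathcal P$-stable* if, for every policy in $\mathcal P$, it also determines

- (S3) $\{\!\{c(j,i):j\sim_k i\}\!\}$.

Both tests of [8] refine colours of pairs, starting from their isomorphism types. SSWL refines by the multiset in (S2) and its transpose. It therefore fails to separate two graphs exactly when a stable colouring matches them.

SLFWL(2) refines by the multiset of pairs $(c(k,j),c(j,i))$, where $j$ ranges over the union of the closed neighbourhoods of $k$ and $i$. It fails exactly when the graphs are matched by a stable colouring that also determines

- (S4) $\{\!\{(c(k,j),c(j,i)):j\sim i\}\!\}$.

In each case, the final colouring of the test has the stated properties, and any colouring with those properties refines every round of the test.

**Lemma 3 (Stability characterises ReIGN(2)).** No ReIGN(2) model with $\mathcal P$ separates $G$ and $G'$ if and only if a $\mathcal P$-stable colouring matches them.

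**Corollary 4 (Two bounds).** Every $\mathcal P$ satisfies SSWL $\preceq\mathcal P\preceq$ SLFWL(2). A model that does not use the range $j\sim_k i$ in (T3) or (T4) is bounded by SSWL.

The second statement covers the SUN architecture of [3].

## 5 A classification of selection policies

Suppose $d(k,i)=r$. A neighbour of $i$ lies at distance $r+s$ from $k$, where $s\in\{-1,0,1\}$ is its *direction*.

**Definition 5 (Signature).** Let $s<t$ be directions. A policy $\pi$ *splits* $(r;s,t)$ if $m_\pi(r,r+s)\ne m_\pi(r,r+t)$. The triple is *essential* if $r+s\ge2$. The *signature* $\operatorname{sig}(\mathcal P)$ is the set of essential triples split by some member of $\mathcal P$.

The essential triples are $(2;0,1)$ and all triples with $r\ge3$.

**Lemma 6 (Only the signature matters).** If $\operatorname{sig}(\mathcal P)\subseteq\operatorname{sig}(\mathcal Q)$, every $\mathcal Q$-stable colouring is $\mathcal P$-stable.

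For the converse, we construct a pair of graphs for each essential triple.

**Wire graphs.** A *design* consists of *corners*, joined by *wires* of length at least 2 and *rails* of length at least 1. Given a parity $\tau(P)\in\mathbb F_2$ for each corner $P$, we build a graph as follows.

- A corner $P$ becomes an independent set. Its nodes are the vectors $u$ with one bit $u_w$ for each wire $w$ at $P$, subject to $\sum_wu_w=\tau(P)$.
- A wire $w$ of length $\ell$ between $P$ and $Q$ becomes two paths on $\ell-1$ nodes, one for each $b\in\mathbb F_2$. Nodes of path $b$ carry the bit $b$ on $w$. Its first node is adjacent to all $u\in P$ with $u_w=b$, and its last node to all $v\in Q$ with $v_w=b$.
- A rail of length $\ell\ge2$ becomes one path on $\ell-1$ nodes, which carry no bits. Its first node is adjacent to all of $P$, and its last node to all of $Q$. A rail of length 1 joins all of $P$ to all of $Q$.

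The *fibres* are the corners, the pairs of nodes at the same position of a wire, and the single rail nodes.

The design $T(r;s,t)$ has three corners $K,I,J$, connected as follows.

| Corners | Two wires, each of length | One rail of length |
|---|---|---|
| $K,I$ | $r$ | $r$ |
| $K,J$ | $r+s$ | $r+t$ |
| $I,J$ | $2$ | $1$ |

Its *even* graph has all parities zero. Its *odd* graph has $\tau(I)=1$ and the other parities zero. Neither has node features.

**Lemma 7 (One pair for each split).** Let $(r;s,t)$ be essential. ReIGN(2) with $\mathcal P$ separates the even and odd graphs of $T(r;s,t)$ if and only if $(r;s,t)\in\operatorname{sig}(\mathcal P)$.

*Proof idea.* The parity is visible only to an operation that involves all three corners. From a root in $K$, every node of $I$ is at distance $r$. A node of $J$ is at distance $r+s$ or $r+t$, according to its bits. Term (1) reads this information exactly when the policy treats the two distances differently.

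Lemmas 3, 6 and 7 give our main result.

**Theorem 8 (Classification).** $\mathcal P\preceq\mathcal Q$ if and only if $\operatorname{sig}(\mathcal P)\subseteq\operatorname{sig}(\mathcal Q)$.

**Corollary 9 (Ego-networks beat marking).** For ReIGN(2) and every $h\ge2$,

$$\text{SSWL}\equiv\text{NM}\equiv\text{ND}\equiv\text{EGO}(1)\equiv\text{EGO+}(1)\ \prec\ \text{EGO}(h)\equiv\text{EGO+}(h).$$

Moreover, EGO($h$) separates two graphs with $10h+19$ nodes and degree at most 16 that NM, ND and all other radii together do not separate.

**Corollary 10 (No best policy).** The order of single distance-based policies contains a copy of the subsets of $\mathbb N$ under inclusion. It has no maximum.

## 6 The reach of ego-networks

### 6.1 Higher-order marking

The $q$-order marking policy creates one copy of the graph for each $q$-tuple of nodes, with a distinct mark on each entry [3, Appendix F]. We first let SSWL itself encode each copy independently.

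**Theorem 11 (Linearly many marks do not suffice).** For all $h\ge2$ and $q\ge1$, there are two node-attributed graphs with $O(hq)$ nodes and degree at most 40 such that:

1. ReIGN(2) with EGO($h$) separates them;
2. under some bijection between their $q$-tuples, corresponding marked copies are SSWL-equivalent.

If the copies may communicate, we obtain a *local network of order $q+1$*. It stores $x(k_1,\dots,k_q,i)$, initially the isomorphism type of the tuple. Its layers may permute indices and sum over one index, either globally or over the neighbours of its current value. These networks are bounded by the test $\delta$-$(q+1)$-WL [5], which refines by the corresponding multisets.

Let $\sim_{\mathbf k}$ be adjacency in the subgraph induced by the nodes within distance $h$ of some $k_a$. The analogue of (1) is

$$\sum_{j\sim_{\mathbf k}i}x(j,k_2,\dots,k_q,i). \tag{2}$$

**Theorem 12 (A gain at every order).** For all $h\ge2$ and $q\ge1$, a local network of order $q+1$ with term (2) separates two node-attributed graphs that $\delta$-$(q+1)$-WL does not.

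### 6.2 Beyond the localised folklore test

DSS-GNN was originally defined using the aggregated adjacency matrix $A^{\mathrm{agg}}$, which counts the subgraphs containing each edge [1]. Frasca et al. analyse the implemented version, where the input adjacency replaces it [3, Appendix A]. They also suggest adding to ReIGN(2) sums over the nodes of a subgraph [3, Appendix D.1]. For vertical pooling under EGO($h$), this gives

$$\sum_{j:\,d(k,j)\le h}x^j_i. \tag{3}$$

**Theorem 13 (Aggregated adjacency escapes SLFWL(2)).** For every $h\ge2$, there are two SLFWL(2)-equivalent graphs on $20h+16$ nodes, without features, whose matrices $A^{\mathrm{agg}}$ under EGO($h$) have different multisets of entries.

The original DSS-GNN therefore separates this pair, provided that its encoder applies an MLP to the entries of $A^{\mathrm{agg}}$ as edge features. By Corollary 4, no ReIGN(2) model with distance-based policies does so. The proviso matters, because a linear weighted sum $\sum_jA^{\mathrm{agg}}_{ij}y_j=\sum_k\sum_{j\sim_k i}y_j$ is ordinary message passing followed by pooling.

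ReIGN(2) extended by (3) also separates the pair. On the input $x^j_i=\mathbf 1[d(j,i)\le h]$, term (3) returns $A^{\mathrm{agg}}_{ki}$ at every edge $ki$. Both variants remain within 3-WL, whose folklore form aggregates over all third nodes. For them, that bound cannot be lowered even to SLFWL(2).

### 6.3 Substructure counts

A *counting function* is a finite linear combination of subgraph counts. Homomorphism counts are examples.

**Proposition 14 (Counting cannot detect the gain).** If a counting function agrees on all pairs of graphs that ReIGN(2) with $\mathcal P$ fails to separate, then it agrees on all SSWL-equivalent pairs.

All classes in Theorem 8 thus determine the same counts, so the counting framework of [9] cannot tell them apart.

## 7 Conclusions

For ReIGN(2), the power of a distance-based policy is exactly its signature. Node marking lies at the bottom of this order, and the ego-network radii $h\ge2$ form an infinite antichain above it. Our results concern separation only, and we have not tested whether local vertical pooling improves learning. Classifying policies that are not distance-based, and finding the exact power of the variants in Section 6.2, remain open.

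## A Proofs for Section 4 – Stable colourings

**Lemma 15.** Let $c$ be stable and $c(k,i)=c(k',i')$. There is a length-preserving bijection between walks from $i$ and walks from $i'$ under which corresponding nodes $j,j'$ satisfy $c(k,j)=c(k',j')$. Moreover, $c(k,i)$ determines:

- $d(k,i)$, $c(k,k)$ and $c(i,i)$;
- the multisets of colours in row $k$ and in column $i$;
- the multisets of diagonal colours and of all colours in the graph.

*Proof.* Iterating (S2) gives the bijection. By (S0), walks ending at $k$ correspond to walks ending at $k'$. This gives $d(k,i)$ and $c(k,k)$, and (S1) gives $c(i,i)$.

By connectivity, rows $k$ and $k'$ contain the same set of colours. Let $n_a$ count the nodes $j$ with $c(k,j)=a$, and let $e_{ab}$ count the neighbours $l$ of such a node with $c(k,l)=b$. By (S2), $e_{ab}$ depends only on $a$ and $b$. The equations $n_ae_{ab}=n_be_{ba}$ and $n_{c(k,k)}=1$ fix every $n_a$, again by connectivity. Columns follow by (S1).

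Finally, row $k$ determines the multiset of diagonal colours, and each diagonal colour determines the multiset of its row. ∎

In particular, if a stable colouring matches two graphs, every colour occurs equally often in both.

**Proof of Lemma 3.** Suppose a $\mathcal P$-stable colouring $c$ matches the graphs. We show by induction on layers that $c(k,i)$ determines $x^k_i$. The input and (T1) are covered by (S0), (S1) and Lemma 15, and so are the global sums in (T2) and (T3).

In (T2), each summand is a function of $c(k,j)$. For $j\sim i$, whether $j\sim_k i$ depends only on $d(k,i)$ and $d(k,j)$, and hence only on $c(k,i)$ and $c(k,j)$. So (S2) covers both local ranges.

In (T3), each summand is a function of $c(j,i)$. The range $j\sim i$ selects entries of column $i$ by their colour. The range $j\sim_k i$ is covered by (S3).

In (T4), the inner sum is a (T2) term evaluated at $(j,i)$, or at $(j,j)$ when $k=i$. The outer sum then has type (T3) or (T2), respectively. This completes the induction. Colours are equally frequent in both graphs, so the outputs agree.

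Conversely, give two pairs the same colour if every stack of layers gives them equal representations. There are finitely many pairs, so finitely many stacks realise this partition. Run them in parallel and append a pointwise MLP that returns the one-hot encoding of the colour.

One further layer computes each quantity in (S1)–(S3), so these are determined by the colour. The separate root bias gives $\mathbf 1[k=i]$, and a (T2) sum over $j\sim i$ turns it into $\mathbf 1[k\sim i]$. Together with the input features, this gives (S0). The colouring is thus $\mathcal P$-stable. If it does not match the graphs, summing its one-hot encoding separates them. ∎

**Proof of Corollary 4.** Every $\mathcal P$-stable colouring is stable. Stable colours determine distances, so (S4) implies (S3). Lemma 3 now gives both bounds. Its proof uses (S3) only for the range $j\sim_k i$ in (T3) and (T4), which gives the last statement. ∎

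## B Proofs for Section 5 – The classification

**Proof of Lemma 6.** Let $c$ be $\mathcal Q$-stable, let $c(k,i)=c(k',i')$, and put $r=d(k,i)$. Regard

$$N_s(k,i)=\{\!\{c(j,i):j\sim i,\ d(k,j)=r+s\}\!\}$$

as a vector of multiplicities, and set $\Delta_s=N_s(k,i)-N_s(k',i')$. Condition (S3) for a policy $\pi$ reads

$$\sum_s m_\pi(r,r+s)\,\Delta_s=0. \tag{4}$$

Stability alone gives two facts. First, $\Delta_{-1}+\Delta_0+\Delta_1=0$, since columns $i$ and $i'$ have equal colour multisets. Second, $\Delta_s=0$ whenever $r+s\le1$. Indeed, for $r+s\le0$ the only possible node is $j=k$. For $r+s=1$, apply (S2) to $(i,k)$, transpose, and keep the colours of adjacent pairs.

If $r\le1$, all $\Delta_s$ therefore vanish.

If $r=2$, equation (4) becomes $(m_\pi(2,2)-m_\pi(2,3))\Delta_0=0$. If a member of $\mathcal P$ splits $(2;0,1)$, so does a member of $\mathcal Q$, which forces $\Delta_0=0$. Thus (4) holds for $\mathcal P$.

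Let $r\ge3$. If $m_\pi(r,r+s)$ is constant in $s$, then (4) holds. Otherwise $\pi$ *singles out* one direction $s$, whose value differs from the other two, and (4) is equivalent to $\Delta_s=0$. Suppose $\pi\in\mathcal P$ singles out $s$. Then $\mathcal Q$ splits both pairs of directions containing $s$. So either a member of $\mathcal Q$ singles out $s$, or each of the other two directions is singled out by a member of $\mathcal Q$. In both cases $\Delta_s=0$. ∎

### B.1 Shifting tuples in wire graphs

Consider two graphs with the same design and possibly different parities. Node features, if present, name the fibres. Fix a set of *pinned* wires, which is empty except in the proof of Theorem 11.

A *shift* $z$ assigns a bit to each wire and is zero on pinned wires. For tuples $\mathbf u,\mathbf u'$, each from one of the graphs, write $\mathbf u\approx\mathbf u'$ if corresponding entries lie in the same fibres and adding a single shift to all bits of $\mathbf u$ gives $\mathbf u'$. This is an equivalence relation, and it preserves equality and adjacency of entries.

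**Lemma 16 (Extension).** Let $\mathbf u\approx\mathbf u'$, and let $Y$ be a fibre satisfying one of the following:

- (a) $Y$ is not a corner;
- (b) $Y$ contains an entry of $\mathbf u$;
- (c) $Y$ has an unpinned wire on which no entry of $\mathbf u$ carries a bit;
- (d) all wires of $Y$ are pinned, and $Y$ has the same parity in both graphs.

Then there is a bijection $y\mapsto y'$ between the respective copies of $Y$ with $(\mathbf u,y)\approx(\mathbf u',y')$.

*Proof.* Take a shift $z$ from $\mathbf u$ to $\mathbf u'$ and set $y'=y+z$. This works in case (a). For a corner, it works exactly when the sum of $z$ over its wires equals the difference of the two parities. This holds automatically in cases (b) and (d). In case (c), we arrange it by changing $z$ on the unused wire. ∎

Let $c_*$ colour pairs by their $\approx$-classes. Call $(k,i,Y)$ *exceptional* if $k$, $i$ and $Y$ lie in three distinct corners and $Y$ shares wires with both of the others.

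**Lemma 17.** Suppose any two corners share at most two wires, and each corner either has at least four unpinned wires or satisfies (d). Then Lemma 16 applies to every single node and every fibre. It applies to $(k,i)$ and $Y$ unless $(k,i,Y)$ is exceptional. Moreover, $c_*$ is stable.

*Proof.* Suppose (a), (b) and (d) fail. A node of another corner carries bits on at most two wires of $Y$, and a non-corner node on at most one. A single node or a non-exceptional pair therefore covers at most three wires of $Y$, so (c) holds.

Conditions (S0) and (S1) are immediate. We check (S2) separately for the neighbours in each fibre $Y$. If $(k,i,Y)$ is not exceptional, extend $(k,i)$. Otherwise $i$ lies in a corner and is adjacent to all or none of $Y$, so it suffices to extend $k$ alone. ∎

Every design we use has a rail node. Its diagonal colour occurs in both graphs, so $c_*$ matches them.

### B.2 The triangle

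Call two nodes of corners joined by two wires *opposite* if they disagree on both wires. In either graph of $T(r;s,t)$, for $k\in K$, $i\in I$ and $j\in J$,

$$d(k,i)=r,\qquad d(k,j)=\begin{cases}r+t&\text{if }k,j\text{ are opposite},\\ r+s&\text{otherwise.}\end{cases} \tag{5}$$

The rails and wires give paths of these lengths. For the lower bounds, note that every path from $K$ to $I\cup J$ crosses a whole wire or rail leaving $K$.

- If it crosses to $I$, it needs at least $r$ steps to reach $i$ and at least $r+1\ge r+t$ to reach $j$.
- If it crosses to $J$, it needs at least $r+s$ steps to reach $j$ and at least $r+s+1\ge r$ to reach $i$.
- If $k,j$ are opposite, no wire path joins them directly. Corners are independent sets, so a route through a $KJ$ wire has length at least $r+s+2\ge r+t$. A route through the $KJ$ rail has length at least $r+t$.

**Proof of Lemma 7.** *Suppose no member of $\mathcal P$ splits $(r;s,t)$.* By Lemma 17, $c_*$ is stable, so it determines distances. We verify (S3) one fibre $Y$ at a time.

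If $(k,i,Y)$ is not exceptional, the bijection of Lemma 16 preserves $c_*(k,y)$ and $c_*(y,i)$. Hence it preserves whether $y\sim_k i$.

In an exceptional case, $i$ has neighbours in $Y$ only if $k\in K$. There are two possibilities, and (5) applies to both.

- If $i\in J$ and $Y=I$, every edge from $i$ to $Y$ has mask value $m_\pi(d(k,i),r)$.
- If $i\in I$ and $Y=J$, every such edge has mask value $m_\pi(r,r+s)=m_\pi(r,r+t)$.

So the policy keeps all or none of these edges, according to $c_*(k,i)$. Extending $i$ alone proves (S3). By Lemma 3, the graphs are not separated.

*Suppose $\pi\in\mathcal P$ splits $(r;s,t)$.* Let $c$ be any $\pi$-stable colouring. Nodes of $K$ have degree 6, and nodes of $I\cup J$ have degree 13. All other degrees lie in $\{2,5,8,9,16\}$. By (5), a node of $I$ is equidistant from all nodes of $K$, whereas a node of $J$ is not. By Lemma 15, diagonal colours therefore determine membership in $K$, $I$ and $J$.

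Nodes $j\in J$ and $i\in I$ are opposite exactly when they have no common neighbour. Nodes $k\in K$ and $i\in I$ are opposite exactly when there is only one walk of length $r$ between them that avoids $J$. By Lemma 15, both properties are determined by the colour of the pair.

Call $i\in I$ *closed* if it belongs to a pairwise opposite triple $(k,j,i)\in K\times J\times I$. We claim that

$$c(i,i)\text{ determines whether }i\text{ is closed.} \tag{6}$$

Take such a triple and suppose $c(i',i')=c(i,i)$. Choose $k'$ with $c(k',i')=c(k,i)$. Then $k'\in K$ is opposite to $i'$.

By (S3), the edges kept at $i$ under root $k$ have the same multiset of colours as those kept at $i'$ under root $k'$. Subtracting from all incident edges gives the same conclusion for the deleted edges. Hence some $j'$ has $c(j',i')=c(j,i)$ and the same mask value as $j$. This node lies in $J$ and is opposite to $i'$. Since $\pi$ splits $(r;s,t)$, its mask value forces $d(k',j')=r+t$, so it is also opposite to $k'$. This proves (6).

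In a pairwise opposite triple, each of the six wires contributes 1 to the sum of all bits. This sum is zero, so the odd graph has no closed node. In the even graph, the all-zero node of $I$ is closed: give $k$ the bits $11$ towards $I$ and $00$ towards $J$, and give $j$ all ones. Thus $c$ cannot match the graphs, and Lemma 3 applies. ∎

**Proof of Theorem 8.** If the signatures are included, Lemmas 3 and 6 give $\mathcal P\preceq\mathcal Q$. Otherwise, apply Lemma 7 to a triple in $\operatorname{sig}(\mathcal P)\setminus\operatorname{sig}(\mathcal Q)$. ∎

**Proof of Corollary 9.** NM, ND and the radius-one policies have empty signatures. Under NM, condition (S3) follows from stability, so NM $\equiv$ SSWL.

For $h\ge2$, the signature of EGO($h$) and EGO+($h$) consists of $(h;0,1)$ and, if $h\ge3$, also $(h;-1,1)$. Apply Theorem 8 and Lemma 7. The graphs of $T(h;0,1)$ have 24 corner nodes, $8(h-1)+4$ wire nodes and $2h-1$ rail nodes. ∎

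**Proof of Corollary 10.** For $S\subseteq\{2,3,\dots\}$, let $\pi_S$ delete exactly the edges whose ends lie at the same distance $r\in S$ from the root. Theorem 8 gives $\pi_S\preceq\pi_{S'}$ iff $S\subseteq S'$.

Each of the three triples with $r=3$ is split by some policy. No two-valued function splits all three, so no single policy is a maximum. ∎

## C Proofs for Section 6 – The reach of ego-networks

**Proof of Theorem 11.** Take $q+1$ copies of the design $T(h;0,1)$, with corners $K_a,I_a,J_a$ for $0\le a\le q$. For each $a\ge1$, join $I_{a-1}$ to $I_a$ by one *link* wire of length 2. Let node features name the fibres. The graph $G$ has all parities zero, and $G_a$ has parity one only at $I_a$. We compare $G$ with $G_0$.

Each $I_a$ has at most 32 nodes, and the other corners have 8. This gives the size and degree bounds.

*Marks fail.* Fix a sequence of $q$ fibres. Some triangle $a$ contains none of them. Flipping the first $a$ link wires is a fibre-preserving isomorphism from $G_0$ to $G_a$. The chosen fibres consist of identical nodes in $G$ and $G_a$, so we match their tuples by the identity.

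Pin all wires except the six of triangle $a$. By Lemma 17, $c_*$ is stable and matches $G$ and $G_a$. Every marked node has all its bits pinned, so $c_*$ also respects the marks. The marked copies are therefore SSWL-equivalent. Combining these bijections over all sequences of fibres proves the second assertion.

*Ego-networks succeed.* The proofs of (5) and (6) apply within each triangle, with features now identifying the corners. In $G$, the all-zero nodes of the corners $I_a$ and of the links form a path whose corner nodes are all closed.

Suppose an EGO($h$)-stable colouring matches $G$ and $G_0$. Lemma 15 then gives a path in $G_0$ through the same fibres, again with closed corner nodes. The four triangle bits of a closed node sum to zero, so the link bits of the node in $I_a$ sum to $\tau(I_a)$. Consecutive corner nodes agree on their link. Summing over $a$ gives $0=1$, a contradiction. ∎

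**Proof of Theorem 12.** Use corners $K_1,\dots,K_q,I,J$. Connect $K_1,I,J$ as in $T(h;0,1)$, and join every other pair of corners by two wires of length $h+2$. Features name the fibres. Compare the graph with all parities zero to the graph with parity one only at $I$.

Every corner has $2q+2$ wires, and a node outside it carries bits on at most two of them. Lemma 16 therefore applies to every tuple with at most $q$ entries. Extending repeatedly from the empty tuple shows that each $\approx$-class of $(q+1)$-tuples is equally frequent in both graphs.

Now replace an entry $v$ of a $(q+1)$-tuple by nodes of a fibre $Y$. For the global multiset, extend the other $q$ entries. This also handles the local multiset when $v$ lies in a corner and $Y$ is a corner, since $v$ is then adjacent to all or none of $Y$. In the remaining cases, Lemma 16 applies to the whole tuple: either (a) or (b) holds, or the tuple covers at most $2q+1$ wires of $Y$. Thus $\delta$-$(q+1)$-WL never splits an $\approx$-class, and it does not separate the graphs.

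The even graph has a pairwise opposite choice of one node per corner. To obtain it, order the corners, and on each pair of wires give the earlier corner $00$ and the later one $11$. The odd graph has no such choice, because the number of wires is even. It remains to detect such a choice.

Two corner nodes agree on a wire exactly when a path through its fibres joins them. Local sums therefore decide which entries of a tuple are opposite. Let $x(j,k_2,\dots,k_q,i)$ indicate that its entries are pairwise opposite and lie in $J,K_2,\dots,K_q,I$. Subtract (2) from the global sum of $x$ over $j$. The result counts the indicated nodes $j$ whose edge to $i$ is deleted.

The roots $k_2,\dots,k_q$ are farther than $h$ from $J$, and the long wires do not affect (5). So for $k_1\in K_1$, the edge $ij$ is deleted exactly when $j$ is opposite to $k_1$. The network checks that the count is positive and that $k_1$ is opposite to the other entries. This detects the required choice. ∎

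**Proof of Theorem 13.** Use corners $K,I,L,J$. On each of the sides $KI$, $IL$, $LJ$ and $JK$, place two wires of length $h$ and a rail of length $h+1$. Join $I$ and $J$ by a rail of length 1. Compare the graph with all parities zero to the graph with parity one only at $I$. Each has $32+4(5h-4)=20h+16$ nodes.

In an exceptional triple $(k,i,Y)$, the corner of $i$ shares wires with $Y$. In this design, $i$ then has no neighbour in $Y$. Lemmas 16 and 17 therefore show that $c_*$ is stable and satisfies (S4). The graphs are SLFWL(2)-equivalent.

The weight $A^{\mathrm{agg}}_{uv}$ of an edge counts the nodes within distance $h$ of both ends. An edge not between $I$ and $J$ has at most one end in a corner, so no fibre is exceptional for it. Its weight is then determined by its colour. These edges contribute the same multiset of weights in both graphs.

All pairs $(i,j)\in I\times J$ have the same colour, since these corners share no wire. The fibres other than $K$ and $L$ therefore contribute a common constant $C$ to their weights.

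A node of $K$ is at distance $h+1$ from $i$ if it is opposite to $i$, and at distance $h$ otherwise. The same holds for $j$. Two of the eight nodes of $K$ are opposite to $i$, and two are opposite to $j$. Hence $K$ contributes $4+e_K$, where $e_K\in\{0,1\}$ counts the nodes opposite to both.

Let $\sigma_K$ be the sum of the four bits that $i$ and $j$ carry on wires of $K$. Then $e_K=1$ iff $\sigma_K=\tau(K)$. Define $e_L$ and $\sigma_L$ in the same way. Since $\sigma_K+\sigma_L=\tau(I)+\tau(J)$, we have $e_K=e_L$ in the even graph and $e_K\ne e_L$ in the odd graph.

The 64 edges between $I$ and $J$ thus have weight $C+8$ or $C+10$ in the even graph, and weight $C+9$ in the odd graph. ∎

**Proof of Proposition 14.** Let $f$ be the counting function, and let a stable colouring $c$ match $G$ and $G'$. Form $G^{(p)}$ and $G'^{(p)}$ by adding $p\ge1$ new nodes, each adjacent to all other nodes.

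Extend $c$ with fresh colours. A pair with one old node $u$ is coloured by $c(u,u)$ and the position of $u$. A pair of new nodes is coloured by whether they are equal. Conditions (S0) and (S1) are clear. Condition (S2) additionally requires the row multiset of an old node, the diagonal colours of its neighbours, and the multiset of all diagonal colours. Lemma 15 supplies these, so the extension is stable.

The new graphs have diameter at most 2. In the notation of the proof of Lemma 6, either $r\le1$, or $r=2$ and $\Delta_1=0$. In both cases all $\Delta_s$ vanish, so the extension is $\mathcal P$-stable. By Lemma 3 and the hypothesis, $f(G^{(p)})=f(G'^{(p)})$ for all $p\ge1$.

Let $\operatorname{inj}(F,G)$ count injective homomorphisms. For all $p\ge0$,

$$\operatorname{inj}(F,G^{(p)})=\sum_{S\subseteq V(F)}p(p-1)\cdots(p-|S|+1)\,\operatorname{inj}(F-S,G).$$

Hence $f(G^{(p)})$ and $f(G'^{(p)})$ are polynomials in $p$. They agree at all positive integers, and so also at $p=0$. ∎
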